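\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\Ej}{E_{\mathrm{je}}}
\newcommand{\Ep}{E_{\mathrm{pe}}}
\newcommand{\Epb}{\overline{E}_{\mathrm{pe}}}
\newcommand{\El}{E_{\mathrm{lin}}}

\begin{document}

\title{A Jointly Expurgated Universal Bound on the Average Error
Probability of Multiple-Access Channels}
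\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the average error probability of the two-user discrete memoryless
multiple-access channel by expurgating two random coset codes against each
other's difference spaces. The codebooks do not depend on the channel. The
exponent is never below the partially expurgated exponent of Nazari,
Anastasopoulos and Pradhan. With suitable input maps and decoding rules, it is
never below the linear coding exponent of Haim, Kochman and Erez either. Under
maximum-likelihood decoding it strictly exceeds both at all small positive
rates for a class of symmetric binary-input channels, and it exceeds both by an
unbounded factor on an explicit family of channels. The penalty
$\min\{R_X,R_Y\}$ of partial expurgation disappears when one input is uniform
on a finite field and the Bhattacharyya coefficients are invariant under its
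translations. We also prove that this penalty cannot be reduced by a constant
factor for all channels.
\end{abstract}

\section{Introduction}

We study how fast the average error probability can decay on a two-user
discrete memoryless multiple-access channel (MAC). Such a channel has finite
input alphabets $\X,\Y$, a finite output alphabet $\Z$, and transition
probabilities
\[
W^n(\bz|\bx,\by)=\prod_{t=1}^n W(z_t|x_t,y_t).
\]
Its capacity region, found by Ahlswede~\cite{Ahl} and Liao~\cite{Liao},
consists of the nonnegative rate pairs that satisfy
\[
R_X\le I(X\wedge Z|YU),\quad R_Y\le I(Y\wedge Z|XU),\quad
R_X+R_Y\le I(XY\wedge Z|U)
\]
for some input distribution $P_UP_{X|U}P_{Y|U}$. In the interior of this region
the error probability can be made exponentially small in $n$. The best exponent
is not known in general.

With a single sender, random coding is improved at low rates by removing the
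codewords that have too many close neighbours~\cite{Gal65}. Csisz\'ar and
K\"orner~\cite{CK81} gave a version of this expurgated bound whose codebook
does not depend on the channel. On the binary symmetric channel, a typical
linear code attains the expurgated exponent with no removal at all~\cite{BF}.

For the MAC, random coding exponents were obtained by Slepian and
Wolf~\cite{SW}, Gallager~\cite{Gal85}, Pokorny and Wallmeier~\cite{PW}, and Liu
and Hughes~\cite{LH}. Expurgation is harder here, because the bad objects are
pairs of codewords while the code must remain a product of two codebooks. Two
approaches are known. Nazari, Anastasopoulos and Pradhan~\cite{NAP09} (see
also~\cite{NAP14}) remove words from the larger codebook. Their bound applies
to every MAC and is at least as good as that of~\cite{LH}, but each of its
constraints on joint types carries a slack of $\min\{R_X,R_Y\}$. Haim, Kochman
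and Erez~\cite{HKE} split one linear code between the users. There is then no
slack, but the channel must be additive over a finite field, or be made so by a
lossy transformation. Neither bound contains the other. The exponents obtained
by controlled asynchronism~\cite{CFK} concern a different model, in which the
decoding window is longer than the block length.

Like the earlier derivations, ours chooses an ensemble, proves a packing lemma,
and analyses a decoder. Each codebook starts as the intersection of a
conditional type class with a random coset of a linear code. We then test every
word, of either user, against the difference spaces of \emph{both} users.
Failing this test is a property of one word, so the failures can be removed
without breaking the product structure. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} keeps all the constraints of~\cite{NAP09} and adds
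a family of constraints without slack. It holds for every MAC, and it contains
both earlier bounds (Theorem~\ref{thm:dom}).
\item If one input is uniform on a finite field and the Bhattacharyya
coefficients are invariant under its translations, all three error events have
fully expurgated exponents under maximum-likelihood decoding
(Theorem~\ref{thm:dual}). The dependence on the other input is arbitrary.
\item The gain is strict at small rates for a class of binary-input channels
(Theorem~\ref{thm:bin}) and unbounded on explicit examples
(Theorem~\ref{thm:gap}). These comparisons allow the bound of~\cite{NAP09} any
time sharing and any multi-letter extension.
\item For every $\lambda<1$, there is a channel on which the remaining slack
cannot be lowered to $\lambda\min\{R_X,R_Y\}$ by any code
(Theorem~\ref{thm:sharp}).
\end{itemize}

Several ingredients are old. Counting the kernel vectors of a random matrix by
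type goes back to Csisz\'ar~\cite{Cs82}, and codes built from hash functions
were used for the MAC by Muramatsu and Miyake~\cite{MM}. Fixing one user's code
and selecting the other user's words against it appears in zero-error coding
for the adder channel~\cite{KLWY}. Our bound on the event that both messages
are wrong uses the refined union bound of~\cite{Lap,SMG}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains
the results and their proofs.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, $h$ is the binary entropy function, and
$|t|^+=\max\{t,0\}$. An infimum over the empty set is $+\infty$. We use the
notation and the standard counting estimates of the method of
types~\cite{CKbook}. In particular, $T_{P_{X|U}}(\bu)$ is the set of words with
conditional type $P_{X|U}$ given $\bu$.

We regard $\X$ and $\Y$ as subsets of finite fields $\F_X$ and $\F_Y$. Any
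fields that are large enough and any labelling of the letters may be used, so
this places no restriction on the channel. For $P=P_UP_{X|U}P_{Y|U}$ and rates
$R_X,R_Y$, put
\begin{gather*}
H_X=H_P(X|U),\qquad H_Y=H_P(Y|U),\\
r_X=H_X-R_X,\qquad r_Y=H_Y-R_Y,\qquad m=\min\{R_X,R_Y\}.
\end{gather*}
The letters $\beta,\gamma,S$ denote sets of users, written
$\varnothing,X,Y,XY$. The numbers $H_\beta,R_\beta,r_\beta$ are sums over the
users in $\beta$. Inside an entropy or a conditional expectation, $S$ stands
for the inputs of the users in $S$.

\begin{definition}
A code consists of codebooks $\C_X\subseteq\X^n$, $\C_Y\subseteq\Y^n$ and
disjoint decoding sets $D_{\bx\by}\subseteq\Z^n$. Its average error probability
is
\[
e(\C,W)=\frac1{|\C_X||\C_Y|}\sum_{\bx\in\C_X}\sum_{\by\in\C_Y}
W^n(D_{\bx\by}^c|\bx,\by).
\]
\end{definition}

\begin{definition}
Let $\alpha$ map distributions on $\U\times\X\times\Y\times\Z$ to
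$(-\infty,\infty]$. Given $\bu$, the $\alpha$-decoder outputs the pair
$(\bx,\by)$ that minimizes $\alpha$ at the joint type of $(\bu,\bx,\by,\bz)$.
Ties count as errors. The choice $\alpha(V)=H_V(XY|UZ)$ is minimum equivocation
decoding, and $\alpha(V)=-\E_V\log W(Z|X,Y)$ is maximum-likelihood (ML)
decoding.
\end{definition}

We write $\tX,\tY$ for the inputs of a competing pair. Let $\Delta_X=\tX-X$,
$\Delta_Y=\tY-Y$ and $\Delta_\gamma=(\Delta_i)_{i\in\gamma}$.

\begin{definition}
A $\beta$-tuple is a quadruple $(\bx,\by,\tilde\bx,\tilde\by)$ of codewords in
which the two words of a user differ exactly when that user is in $\beta$. A
$\beta$-distribution is a law $V$ of $(U,X,Y,\tX,\tY)$, possibly together with
$Z$, such that
\[
V_{UX}=V_{U\tX}=P_{UX},\qquad V_{UY}=V_{U\tY}=P_{UY},\qquad
\Delta_i=0\ \text{ for } i\notin\beta .
\]
For $\gamma\subseteq\beta$ and a list $\Theta$ of variables, put
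\begin{gather*}
G_\gamma(V|\Theta)=r_\gamma-H_V(\Delta_\gamma|U\Theta),\qquad G_\varnothing=0,\\
F_\gamma(V)=I_V(X\wedge Y|U)+G_\gamma(V|XY).
\end{gather*}
\end{definition}

For example, $G_X(V|XY)=I_V(\tX\wedge XY|U)-R_X$. By the chain rule,
$F_\varnothing,F_X,F_Y,F_{XY}$ are the functions $F,F_X,F_Y,F_{XY}$
of~\cite{NAP09}. Let $\Pi_\beta$ be the $\beta$-distribution under which $X$,
$Y$ and the competing inputs of the users in $\beta$ are independent given $U$.
Then
\begin{equation}\label{eq:FD}
F_\beta(V)=D(V_{UXY\tX\tY}\|\Pi_\beta)-R_\beta .
\end{equation}
The Bhattacharyya coefficient and distance are
\[
B(x,y;\tilde x,\tilde y)=\sum_z\sqrt{W(z|x,y)W(z|\tilde x,\tilde y)},
\qquad d=-\log B .
\]
Without arguments, they are evaluated at $(X,Y;\tX,\tY)$.

\section{Main result}\label{sec:main}

We begin with two lemmas that do not involve the channel. The first constructs
the codebooks. It counts codewords together with difference vectors, instead of
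codewords together with other codewords. The second lemma lists the joint types
that survive. We then derive the error bound, compare it with the earlier
bounds, and show that its remaining slack is needed.

Suppose that each user $i$ has a set of words and a subspace
$\Lc_i\subseteq\F_i^n$. Let $S\ne\varnothing$ and $|S|+|\gamma|\ge2$. An
\emph{$(S,\gamma)$-pattern} consists of one word of each user in $S$ and one
nonzero vector of $\Lc_i$ for each $i\in\gamma$. Its joint type with $\bu$ is a
law $V$ of $(U,S,\Delta_\gamma)$, for which we set
\[
\psi(V)=H_V(S\Delta_\gamma|U)-r_S-r_\gamma .
\]

\begin{lemma}\label{lem:pack}
Let $P_{UX},P_{UY}$ be types of length $n$, $\bu\in T_{P_U}$, $0<R_i\le H_i$
for $i=X,Y$, and $0<\eta\le m/6$. If $n\ge n_0(|\U|,|\F_X|,|\F_Y|,\eta)$, there
are codebooks $\C_X\subseteq T_{P_{X|U}}(\bu)$,
$\C_Y\subseteq T_{P_{Y|U}}(\bu)$ and subspaces $\Lc_i\supseteq\C_i-\C_i$ such
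that $|\C_i|\ge2^{n(R_i-5\eta)}$ and, for all $S,\gamma,V$ as above:
\begin{enumerate}
\item[(a)] at most $2^{n(\psi(V)-5\eta)}$ $(S,\gamma)$-patterns have type $V$;
\item[(b)] no $(S,\gamma)$-pattern has type $V$ if $\psi(V)<\max_{i\in S}R_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T_i$ for the conditional type class of user $i$. Put
\[
\ell_i=\left\lceil\frac{n(r_i+3\eta)}{\log|\F_i|}\right\rceil,\qquad
p_i=|\F_i|^{-\ell_i}\le2^{-n(r_i+3\eta)} .
\]
Draw matrices $A_i\in\F_i^{\ell_i\times n}$ and vectors $s_i\in\F_i^{\ell_i}$
uniformly and independently. Let $\Lc_i=\ker A_i$ and
$\C_i^0=\{\bw\in T_i:A_i\bw=s_i\}$.

A fixed nonzero vector lies in $\Lc_i$ with probability $p_i$. A fixed
$\bw\in T_i$ lies in $\C_i^0$ with probability $p_i$, and this event is
independent of $A_i$ because $s_i$ is uniform. In particular the events
$\{\bw\in\C_i^0\}$ are pairwise independent. For large $n$, the mean size
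$\mu_i=p_i|T_i|$ is at least $2^{n(R_i-4\eta)}\ge2^{2n\eta}$. By Chebyshev's
inequality, $|\C_i^0|\ge\mu_i/2$ except with probability at most $4/\mu_i$.

There are at most $2^{nH_V(S\Delta_\gamma|U)}$ candidates for a pattern of type
$V$. A candidate involves at most one word and one kernel vector of each user.
By the independence just noted, it is a pattern of $(\C_X^0,\C_Y^0)$ with
probability at most
\[
\prod_{i\in S}p_i\prod_{i\in\gamma}p_i\le2^{-n(r_S+r_\gamma+6\eta)} .
\]
The expected number of such patterns is therefore at most
$2^{n(\psi(V)-6\eta)}$. The number $K_n$ of triples $(S,\gamma,V)$ is
polynomial in $n$. By Markov's inequality, (a) holds for all of them except
with probability at most $K_n2^{-n\eta}$. Fix a realization in which (a) holds
and $|\C_i^0|\ge\mu_i/2$ for both users.

Remove from $\C_i^0$ every word that is the word of user $i$ in some pattern
with $\psi(V)<R_i$. By (a), this removes at most
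$K_n2^{n(R_i-5\eta)}\le\mu_i/4$ words. The remaining set $\C_i$ has at least
$\mu_i/4\ge2^{n(R_i-5\eta)}$ words. Removal preserves (a) and enforces (b).
\end{proof}

\begin{lemma}\label{lem:types}
For the codebooks of Lemma~\ref{lem:pack}, the joint type $V$ of $\bu$ and any
$\beta$-tuple satisfies, for all $\gamma\subseteq\beta$,
\begin{gather}
F_\gamma(V)\le m,\label{eq:C1}\\
G_\gamma(V|X)\le0,\qquad G_\gamma(V|Y)\le0.\label{eq:C2}
\end{gather}
These inequalities also hold after exchanging $X$ with $\tX$, $Y$ with $\tY$,
or both. The number of $\beta$-tuples of type $V$ is at most
\begin{equation}\label{eq:count}
|\C_X||\C_Y|\,2^{-n(F_\beta(V)-5\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
For each $i\in\gamma$, the difference of the two words of user $i$ is a nonzero
vector of $\Lc_i$. With $\bx$ and $\by$, these differences form an
$(XY,\gamma)$-pattern, for which $\psi=R_X+R_Y-F_\gamma(V)$.
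Lemma~\ref{lem:pack}(b) gives~\eqref{eq:C1}.

If $\gamma\neq\varnothing$, the same differences form an $(X,\gamma)$-pattern
with $\bx$ alone, and then $\psi=R_X-G_\gamma(V|X)$. Lemma~\ref{lem:pack}(b)
gives the first half of~\eqref{eq:C2}. The second half follows in the same way
from $\by$. Exchanging the two words of a user produces another $\beta$-tuple.
Finally, a $\beta$-tuple is determined by its $(XY,\beta)$-pattern, so
\eqref{eq:count} follows from Lemma~\ref{lem:pack}(a) and
$|\C_X||\C_Y|\ge2^{n(R_X+R_Y-10\eta)}$.
\end{proof}

The conditions~\eqref{eq:C1} are those of~\cite[Lemma 4]{NAP09}. The
conditions~\eqref{eq:C2} are the addition. Among them, $G_X(V|X)\le0$ is the
single-user condition $I_V(X\wedge\tX|U)\le R_X$ of~\cite{CK81}. The conditions
on $G_X(V|Y)$, $G_Y(V|X)$ and $G_{XY}$ tie the two codebooks together.

\begin{theorem}\label{thm:main}
Let $P_{UX},P_{UY}$ be types of length $n$, $\bu\in T_{P_U}$, $0<R_i\le H_i$
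for $i=X,Y$, and $0<\delta\le m$. If
$n\ge n_1(|\U|,|\F_X|,|\F_Y|,|\Z|,\delta)$, there are codebooks
$\C_X\subseteq T_{P_{X|U}}(\bu)$ and $\C_Y\subseteq T_{P_{Y|U}}(\bu)$ with
$|\C_i|\ge2^{n(R_i-\delta)}$ such that, for every MAC $W$ and every
$\alpha$-decoder,
\[
e(\C,W)\le2^{-n(\Ej-\delta)},\qquad \Ej=\min_{\beta=X,Y,XY}E_\beta,
\]
where
\begin{equation}\label{eq:E}
E_\beta=\inf_{V\in\V_\beta}\Big\{D(V_{Z|UXY}\|W|V_{UXY})+I_V(X\wedge Y|U)
+\max_{\gamma\subseteq\beta}G_\gamma(V|XYZ)\Big\}.
\end{equation}
Here $\V_\beta$ is the set of $\beta$-distributions with
$\alpha(V_{U\tX\tY Z})\le\alpha(V_{UXYZ})$ that satisfy \eqref{eq:C1},
\eqref{eq:C2} and their exchanged forms for all $\gamma\subseteq\beta$.
\end{theorem}

\begin{remark}
The codebooks depend on neither $W$ nor $\alpha$. With minimum equivocation
decoding the whole code is independent of the channel. The theorem can also be
applied to $W^k$, or to $W$ preceded by a map at each input.
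\end{remark}

\begin{proof}
Use Lemma~\ref{lem:pack} with $\eta=\delta/6$. Suppose that $(\bx,\by)$ is sent
and $\bz$ causes an error. Then, for some $\beta\ne\varnothing$, there is a
$\beta$-tuple $(\bx,\by,\tilde\bx,\tilde\by)$ in which the competing pair has
no larger $\alpha$-value than $(\bx,\by)$. By Lemma~\ref{lem:types}, the joint
type $V$ of this tuple with $\bu$ and $\bz$ is in $\V_\beta$.

Fix $\beta$, $V$ and $\gamma\subseteq\beta$. Replacing the competing words of
the users outside $\gamma$ by their transmitted words gives a $\gamma$-tuple
whose type is determined by $V$. By~\eqref{eq:count}, the number of triples
$(\bx,\by,\bz)$ that can be completed to type $V$ is at most
\[
|\C_X||\C_Y|\,2^{-n(F_\gamma(V)-5\eta)}\,2^{nH_V(Z|UXY\Delta_\gamma)} .
\]
Each such triple has
\[
W^n(\bz|\bx,\by)=2^{-n[D(V_{Z|UXY}\|W|V_{UXY})+H_V(Z|UXY)]} .
\]
Moreover,
\begin{equation}\label{eq:chain}
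F_\gamma(V)+I_V(\Delta_\gamma\wedge Z|UXY)=I_V(X\wedge Y|U)+G_\gamma(V|XYZ).
\end{equation}
With the best $\gamma$, these triples contribute at most
$2^{-n(E_\beta-5\eta)}$ to $e(\C,W)$. For large $n$ there are at most
$2^{n\eta}$ pairs $(\beta,V)$.
\end{proof}

Under ML decoding, the conditions~\eqref{eq:C2} lead to a bound in Gallager's
form in which $m$ does not appear.

\begin{theorem}\label{thm:dual}
Use ML decoding, and fix $\beta\ne\varnothing$ and one user $S\in\{X,Y\}$.
Assume that the other user either is not in $\beta$, or has an input that is
uniform on its whole field given $U$. With expectations under $\Pi_\beta$ and
$\bar B=\E[B|U,S,\Delta_\beta]$,
\begin{equation}\label{eq:dual}
E_\beta\ge\sup_{\rho\ge1}\Big\{-\rho\,\E\log\E\big[\bar B^{1/\rho}\big|U,S\big]
-\rho R_\beta\Big\}.
\end{equation}
In particular, let $X$ be uniform on $\X=\F_X$ given $U$, and suppose that
$B(x+v,y;\tilde x+v,\tilde y)$ does not depend on $v\in\F_X$. Then, for every
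$P_{UY}$,
\begin{equation}\label{eq:full}
\Ej\ge\min_{\beta=X,Y,XY}\ \sup_{\rho\ge1}
\big\{-\rho\log\E_{\Pi_\beta}B^{1/\rho}-\rho R_\beta\big\}.
\end{equation}
\end{theorem}

\begin{remark}
For constant $U$, the term $\beta=XY$ of~\eqref{eq:full} is the expurgated
exponent~\cite{Gal65} at rate $R_X+R_Y$ of one sender who controls both inputs
and uses $P_XP_Y$. The hypothesis holds, for instance, if $Z=(X+N,Z')$ and the
law of $(N,Z')$ given the inputs is an arbitrary function of $Y$ alone.
\end{remark}

\begin{proof}
Let $V\in\V_\beta$ have a finite objective $J(V)$ in~\eqref{eq:E}. Taking
$\gamma=\beta$ and using~\eqref{eq:chain},
\[
J(V)\ge-\E_V\log W(Z|X,Y)-H_V(Z|UXY\tX\tY)+F_\beta(V).
\]
By the ML condition, the first term is at least
$-\E_V\log\sqrt{W(Z|X,Y)W(Z|\tX,\tY)}$. The log-sum inequality
and~\eqref{eq:FD} then give
\begin{equation}\label{eq:bh}
J(V)\ge\E_Vd+D(V_{UXY\tX\tY}\|\Pi_\beta)-R_\beta .
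\end{equation}

Write $\Pi=\Pi_\beta$ and $\Theta=(U,S,\Delta_\beta)$. Under $\Pi$, the
components of $\Delta_\beta$ are independent given $(U,S)$. If $S$ is in
$\beta$, its component is a shift of its competing input, whose joint law with
$U$ is the same under $V$ and $\Pi$. If the other user is in $\beta$, its
component is uniform. Hence $-\E_V\log\Pi(\Delta_\beta|U,S)=H_\beta$. Since
$V_{US}=\Pi_{US}$, condition~\eqref{eq:C2} reads
\begin{equation}\label{eq:neg}
D(V_\Theta\|\Pi_\Theta)-R_\beta=G_\beta(V|S)\le0 .
\end{equation}
We use the inequality $\E_Qf+D(Q\|Q')\ge-\log\E_{Q'}2^{-f}$ twice. Applied
to~\eqref{eq:bh} conditionally on $\Theta$, it gives
\begin{align*}
J(V)&\ge-\E_V\log\bar B+D(V_\Theta\|\Pi_\Theta)-R_\beta\\
&\ge-\E_V\log\bar B+\rho\,[D(V_\Theta\|\Pi_\Theta)-R_\beta]
\end{align*}
for all $\rho\ge1$, where the second step uses~\eqref{eq:neg}. Applied
conditionally on $(U,S)$ with $f=-\rho^{-1}\log\bar B$, it now
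gives~\eqref{eq:dual}. Under the invariance hypothesis, $S=Y$ gives $\bar B=B$
for every $\beta$, and Jensen's inequality yields~\eqref{eq:full}.
\end{proof}

For the comparisons, we recall the two earlier exponents.

\begin{definition}
The partially expurgated exponent $\Ep(R_X,R_Y,W,P,\alpha)$
of~\cite[Theorem 1]{NAP09} is obtained from $\Ej$ by dropping~\eqref{eq:C2} and
replacing the maximum in~\eqref{eq:E} by $|G_\beta(V|XYZ)|^+$.\footnote{We omit
the multiples of $\delta$ in the constraints of~\cite{NAP09}, which can only
increase that exponent. The divergence is conditioned on $V_{UXY}$, as in the
proof given there; the printed statement has $P$ in this place.} We write
\[
\Epb=\sup_{k,P,\alpha}\frac1k\Ep(kR_X,kR_Y,W^k,P,\alpha),
\]
where $P$ ranges over all input distributions for $W^k$, with any finite $\U$.
\end{definition}

\begin{definition}
Take a finite field $\F$ and maps $f_X:\F\to\X$, $f_Y:\F\to\Y$,
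$\chi:\Z\to\F$. Let $X',Y'$ be independent and uniform on $\F$, let $Z$ be the
output for $f_X(X'),f_Y(Y')$, and put $N=\chi(Z)-X'-Y'$. With $R=R_X+R_Y$,
define
\begin{gather*}
b(v)=\sum_{w\in\F}\sqrt{P_N(w)P_N(w-v)},\qquad
E_x(\rho)=-\rho\log\frac1{|\F|}\sum_{v\in\F}b(v)^{1/\rho},\\
E_r=\min_Q\big\{D(Q\|P_N)+\big|\log|\F|-H(Q)-R\big|^+\big\}.
\end{gather*}
The linear coding exponent $\El$ is the supremum, over all these choices, of
\[
\max\Big\{E_r,\ \sup_{\rho\ge1}[E_x(\rho)-\rho R]\Big\}.
\]
\end{definition}

The two terms are the random coding and expurgated exponents of linear codes on
the virtual additive channel of~\cite{HKE}. The nonzero coefficients of the
inputs used there are absorbed in $f_X$ and $f_Y$.

\begin{theorem}\label{thm:dom}
For every MAC, $\Ej\ge\Ep$ at the same rates, $P$ and $\alpha$. If $\El>0$, the
supremum of $\Ej$ over input maps $f_X,f_Y$ and decoding rules, with uniform
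inputs, is at least $\El$.
\end{theorem}

\begin{proof}
Compared with $\Ep$, the objective in~\eqref{eq:E} is no smaller and the
feasible set is no larger. This proves the first claim.

Fix $\F,f_X,f_Y,\chi$ that give a positive exponent, so that $R<\log|\F|$.
Apply Theorem~\ref{thm:main} to $W(z|f_X(x),f_Y(y))$, with constant $U$ and
inputs $X,Y$ uniform on $\F$. In the sum over $(x,y,z)$ that defines the left
side below, group the terms by the value of $\chi(z)-x-y$. The Cauchy--Schwarz
inequality within each group gives
\begin{equation}\label{eq:CS}
\E\,B(X,Y;X+v_X,Y+v_Y)\le b(v_X+v_Y).
\end{equation}
Under each $\Pi_\beta$ with $\beta\neq\varnothing$, the differences are
independent of $(X,Y)$ and their sum is uniform. Thus \eqref{eq:dual},
\eqref{eq:CS} and Jensen's inequality give $E_\beta\ge E_x(\rho)-\rho R$ under
ML decoding.

For $E_r$, let $N=\chi(Z)-X-Y$, $\tilde N=\chi(Z)-\tX-\tY$ and
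$\alpha(V)=H_V(N)$. By data processing, the first two terms of~\eqref{eq:E} sum
to at least $D(V_N\|P_N)$. Given $(X,Y,Z)$, the variable $\tilde N$ determines
$\Delta_X+\Delta_Y$, so
\[
H_V(\Delta_\beta|XYZ)\le H_V(\tilde N)+(|\beta|-1)\log|\F| .
\]
On $\V_\beta$ we have $H_V(\tilde N)\le H_V(N)$. Hence
$G_\beta(V|XYZ)\ge\log|\F|-H_V(N)-R$, and $E_\beta\ge E_r$.
\end{proof}

To prove strict improvement we need an upper bound on $\Ep$ that survives the
optimization over $k$, $P$ and $\alpha$. For numbers $a_y\in(0,\infty)$ and a
distribution $Q$ on $\Y$, let
\begin{equation}\label{eq:Phi}
g(\rho)=-\rho\sum_yQ(y)\log\frac{1+2^{-a_y/\rho}}2,\qquad
\Phi(r)=\sup_{\rho>0}\{g(\rho)-\rho r\}.
\end{equation}
If all $a_y$ equal $a$, then $\Phi(r)=a\,h^{-1}(1-r)$ for $0<r\le1$, which is
$a$ times the Gilbert--Varshamov distance. The next proof uses matrix
scaling~\cite{Sink} and the positive semidefiniteness argument of
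Jelinek~\cite{Jel}.

\begin{lemma}\label{lem:upper}
Suppose that there are maps $\phi_y:\X\to\{0,1\}$ with
\[
d(x,y;\tilde x,y)=a_y\,1\{\phi_y(x)\ne\phi_y(\tilde x)\}.
\]
Take any $k,P,\alpha$, and let $Q$ be the average of the $k$ one-letter
marginals of the second input. Then, for $0<R_X\le r\le R_X+m$,
\[
\frac1k\Ep(kR_X,kR_Y,W^k,P,\alpha)\le\Phi(r)+r-R_X .
\]
\end{lemma}

\begin{proof}
All letters in this proof are blocks of length $k$. Let $\mathcal S$ be the
compact convex set of laws of $(U,X,\tX,Y)$ that are symmetric in $X,\tX$ and
have $V_{UXY}=P$. On $\mathcal S$, the function $I(V)=I_V(X\wedge\tX|UY)$ is
the divergence from $\Pi_X$, so it is convex.

Take $V\in\mathcal S$ with $I(V)\le kr$. It satisfies~\eqref{eq:C1}, because
$F_\varnothing=0$ and $F_X=I(V)-kR_X\le km$. Adjoin $Z$ with conditional law
proportional to $\sqrt{W^k(z|x,y)W^k(z|\tilde x,y)}$. By symmetry the two
$\alpha$-values are equal, and
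\[
D(V_{Z|UXY}\|W^k|P)+I_V(\tX\wedge Z|UXY)
=\E_Vd+\tfrac12\E_V\log\frac{W^k(Z|\tX,Y)}{W^k(Z|X,Y)}=\E_Vd .
\]
By~\eqref{eq:chain}, $\Ep\le\E_Vd+k(r-R_X)$.

Since $I(\Pi_X)=0<kr$, Lagrange duality gives
\[
\min_{V\in\mathcal S:\,I(V)\le kr}\E_Vd
=\sup_{\rho\ge0}\ \min_{V\in\mathcal S}\{\E_Vd+\rho I(V)-\rho kr\}.
\]
The term $\rho=0$ is zero, and $\Phi\ge0$. It therefore suffices to find, for
each $\rho>0$, a $V\in\mathcal S$ with $\E_Vd+\rho I(V)\le kg(\rho)$.

Fix $(u,y)$. Put $p=P_{X|U=u}$ and
$K(x,\tilde x)=2^{-d(x,y;\tilde x,y)/\rho}>0$. Maximize
$2\sum_xp(x)\log\mu(x)-\log\mu^{\top}K\mu$ over probability vectors $\mu$ on
the support of $p$. A maximizer has positive entries, and its stationarity
condition says that
\[
V(x,\tilde x|u,y)=\frac{\mu(x)\mu(\tilde x)K(x,\tilde x)}{\mu^{\top}K\mu}
\]
has both marginals equal to $p$. The contribution of $(u,y)$ to
$\E_Vd+\rho I(V)$ is
\[
-\rho\log\mu^{\top}K\mu-2\rho D(p\|\mu)\le-\rho\log\mu^{\top}K\mu .
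\]
With $\theta_t=2^{-a_{y_t}/\rho}$ and $s_t(x)=(-1)^{\phi_{y_t}(x_t)}$,
\[
K(x,\tilde x)=\prod_{t=1}^k
\Big[\frac{1+\theta_t}2+\frac{1-\theta_t}2\,s_t(x)s_t(\tilde x)\Big].
\]
Expanding the product writes $\mu^{\top}K\mu$ as $\prod_t(1+\theta_t)/2$ plus a
nonnegative combination of squares. Averaging over $(u,y)$ completes the proof.
\end{proof}

For binary inputs, put $a_y=d(0,y;1,y)$ and $a'_x=d(x,0;x,1)$. Let
$g_X,\Phi_X$ be given by~\eqref{eq:Phi} with the numbers $a_y$ and uniform $Q$.
Define $g_Y,\Phi_Y$ in the same way from the $a'_x$. At small rates, $\Phi_X$
is the single-user expurgated exponent of the first sender when the second
sends a known word with equally many zeros and ones.

\begin{theorem}\label{thm:bin}
Let $\X=\Y=\F_2$ and $a_0,a_1,a'_0,a'_1\in(0,\infty)$. Suppose that
$W(\cdot|x,y)$ is not a function of $x+y$ alone. There is $R_0(W)>0$ such that
the following hold whenever $0<R_X,R_Y<R_0(W)$.
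\begin{enumerate}
\item[(a)] With constant $U$, uniform inputs and ML decoding,
\[
\Ej\ge E^*:=\min\{\Phi_X(R_X),\Phi_Y(R_Y)\}.
\]
\item[(b)] $E^*$ is strictly larger than the supremum defining $\Epb$, when
that supremum is restricted to those $P$ for which each user's average
one-letter marginal is uniform.
\item[(c)] If $a_0=a_1$ and $a'_0=a'_1$, then $E^*>\max\{\Epb,\El\}$, with no
restriction on $P$.
\end{enumerate}
\end{theorem}

\begin{remark}
The equalities in (c) hold whenever complementing both inputs only permutes the
outputs. An example is antipodal signalling, with any nonzero amplitudes, in
Gaussian noise followed by a symmetric threshold quantizer. Channels that
depend only on $x+y$ are covered by~\eqref{eq:full}.
\end{remark}

\begin{proof}
Differentiating~\eqref{eq:Phi} gives
\[
g'(\rho)=1-\sum_yQ(y)\,h\big(1/(1+2^{a_y/\rho})\big),
\]
which decreases strictly from 1 to 0. For $0<r<g'(1)$, the supremum defining
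$\Phi(r)$ is thus attained at some $\rho>1$. Using the maximizer for $r+s$ at
the rate $r$ gives
\begin{equation}\label{eq:slope}
\Phi(r)>\Phi(r+s)+s\qquad\text{if } r,s>0\text{ and } r+s<g'(1).
\end{equation}
As $r\downarrow0$, $\Phi(r)$ increases to
$g(\infty)=\frac12\sum_yQ(y)a_y>g(1)$.

(a) For $\beta=X$, the coefficient $B$ is a function of $(Y,\Delta_X)$. So
\eqref{eq:dual} with $S=Y$ gives $E_X\ge\Phi_X(R_X)$ at small rates. In the
same way, $E_Y\ge\Phi_Y(R_Y)$.

For $\beta=XY$, the number $c=d(0,0;1,1)+d(0,1;1,0)$ lies in $(0,\infty]$ by
hypothesis. Hence
\[
\E_{\Pi_{XY}}d=\frac{a_0+a_1+a'_0+a'_1+c}8
>\min\{g_X(\infty),g_Y(\infty)\}\ge E^* .
\]
By \eqref{eq:FD} and~\eqref{eq:C1}, every $V\in\V_{XY}$ has
$D(V_{XY\tX\tY}\|\Pi_{XY})\le R_X+R_Y+m$. By Pinsker's inequality, these laws
tend uniformly to $\Pi_{XY}$ as the rates tend to zero. Now~\eqref{eq:bh} gives
$E_{XY}\ge E^*$ at small rates.

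(b) Apply Lemma~\ref{lem:upper} to each user. The restricted supremum is at
most
\[
\min\{\Phi_X(R_X+m),\Phi_Y(R_Y+m)\}+m,
\]
which is less than $E^*$ by~\eqref{eq:slope}.

(c) Now $g$ does not depend on $Q$, so the bound in (b) applies to $\Epb$.
Consider any choice in the definition of $\El$. Two independent, identically
distributed bits differ with probability at most $1/2$. Therefore
\eqref{eq:CS} with $v_Y=0$ and Jensen's inequality give
\[
\frac1{|\F|}\sum_vb(v)^{1/\rho}\ge\frac{1+2^{-a_0/\rho}}2\qquad(\rho\ge1).
\]
Thus $E_x(\rho)\le g_X(\rho)$, and likewise $E_x(\rho)\le g_Y(\rho)$. Taking
$Q$ proportional to $\sqrt{P_N}$ shows that $E_r\le E_x(1)$. Hence
\[
\El\le\max\{g_i(1),\Phi_i(R_X+R_Y)\}\qquad(i=X,Y).
\]
At small rates the right side is less than $\Phi_i(R_i)$.
\end{proof}

The gain is not confined to small rates, nor to ML decoding. Below, $N$ and
$N'$ are independent Bernoulli$(\epsilon)$ noise bits with $0<\epsilon<1/2$.
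The exponent $\Ej$ is evaluated with constant $U$ and uniform inputs.

\begin{theorem}\label{thm:gap}
Fix $1/2\le R_X<1$.
\begin{enumerate}
\item[(a)] Let $\X=\F_2^2$, viewed as the additive group of $\F_4$, let
$\Y=\F_2^2\setminus\{0\}$, and let $Z=(Y,\langle X,Y\rangle+N)$. If
$1\le R_Y<\log3$, then $\Epb\le1-R_X$ and $\El=0$. Under ML decoding, $\Ej$ is
at least the expurgated exponent at rate $R_X$ of the binary symmetric channel
with crossover probability $\epsilon$. In particular, $\Ej\to\infty$ as
$\epsilon\to0$.
\item[(b)] Let $\X=\Y=\F_2$ and $Z=(X+N,Y+N')$. If $1/2\le R_Y<1$, then
$\Epb\le1-R_X$, while under minimum equivocation decoding $\Ej\to\infty$ as
$\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Lemma~\ref{lem:upper} applies, with every $a_y$ equal to
$a=-\log\big(2\sqrt{\epsilon(1-\epsilon)}\big)$. Since $R_X+m\ge1$, we may take
$r=1$. As $\Phi(1)=0$, this gives $\Epb\le1-R_X$.

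(a) The output contains $Y$, so by~\eqref{eq:bh} a finite objective forces
$\tY=Y$. If the second user is in $\beta$, this gives $G_Y(V|Y)=r_Y>0$,
contrary to~\eqref{eq:C2}. Hence $E_Y=E_{XY}=\infty$.

For $\beta=X$ we have $B=2^{-a\langle\Delta_X,Y\rangle}$, and
$\langle\Delta_X,Y\rangle$ is a uniform bit given $Y$ under $\Pi_X$. So
\eqref{eq:dual} with $S=Y$ gives
\[
E_X\ge\sup_{\rho\ge1}\Big\{-\rho\log\frac{1+2^{-a/\rho}}2-\rho R_X\Big\}.
\]
This is the stated expurgated exponent. It equals $a\,h^{-1}(1-R_X)$ once $a$
is large.

For any choice in the definition of $\El$, the virtual channel has capacity
\[
C=\log|\F|-H(\chi(Z)-X'-Y')\le I(X'\wedge Z|Y')\le1<R .
\]
Hence $E_r=0$. Also $E_x(\rho)\le\rho E_x(1)\le\rho C$ for $\rho\ge1$, so
$\El=0$.

(b) The sets $\V_\beta$ are compact and do not depend on $\epsilon$. We claim
that none of their members has $Z=(X,Y)$ almost surely. Suppose that one does.
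The argument is the same for both users, so assume that the first is in
$\beta$. The decoding condition gives $H_V(\tX\tY|Z)=0$, so $\tX$ is a function
of $(X,Y)$. The law $V_{XY}$ has uniform marginals and
$I_V(X\wedge Y)\le m<1$, so all four of its probabilities lie in $(0,1/2)$.
Since $\tX$ is uniform, the function takes the value 1 at exactly two points.
Up to an additive constant, $\tX$ is then $X$, $X+Y$ or $Y$. In the first two
cases $G_X(V|Y)=r_X>0$, contrary to~\eqref{eq:C2}. In the third,
$I_V(\tX\wedge Y)=1>m$, contrary to the exchanged form of~\eqref{eq:C1}.

By compactness, $V\{Z\ne(X,Y)\}\ge\zeta$ on all the $\V_\beta$, for some
$\zeta>0$. The divergence in~\eqref{eq:E} is then at least
$\zeta\log(1/\epsilon)-2$.
\end{proof}

In example (a), fixing the best word of the second user turns any code into a
code for the binary symmetric channel with no larger error probability. An
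exponent above the stated one would therefore improve the single-user
expurgated bound for that channel.

The gain in (a) cannot be obtained by adding only the single-user condition
$I_V(X\wedge\tX|U)\le R_X$ to~\eqref{eq:C1}. To see this, take any one-letter
$P$ with $H_Y\ge R_Y$. Let $\tX$ be a conditionally independent copy of $X$
given $(U,Y,\langle X,Y\rangle)$, and let $Z$ be drawn from $W$. This symmetric
law satisfies~\eqref{eq:C1} and has objective at most $1-R_X$. For each $u$,
\[
I(X\wedge\tX|U=u)+H(Y|U=u)\le\log6 .
\]
Equality would make $Y$ uniform and all three bits $\langle X,y\rangle$
unbiased. Then $X$ is uniform, and the first term is only $1-\frac12\log3$. By
compactness the sum is thus at most $\log6-\xi$ for an absolute constant
$\xi>0$. So the law meets the single-user condition whenever
$R_X+R_Y\ge\log6-\xi$.

We finally ask whether the slack can be removed altogether. By
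Lemma~\ref{lem:types}, $G_X\le0$ when we condition on one transmitted word, and
$G_X\le m$ when we condition on both. Full expurgation would mean
$G_X(V|XY)\le0$. We show that this is impossible in general, by replacing the
linear maps of example (a) with arbitrary maps. The next lemma is a birthday
bound for arbitrary codebooks. Its first step is the passage to a spread
subfamily used in work on sunflowers~\cite{ALWZ}. Combining a second moment
bound with concentration, as we do afterwards, is an idea of
Frieze~\cite{Frieze}.

\begin{lemma}\label{lem:birthday}
Let $\kappa\ge1$ and $\C\subseteq\F_q^n$ with $|\C|>\kappa^n$. Let
$y_1,\dots,y_n$ be independent, uniformly random maps from $\F_q$ to itself.
With probability at least $\frac14(1+2q/\kappa^2)^{-n}$, there are distinct
$\bx,\tilde\bx\in\C$ with $y_t(x_t)=y_t(\tilde x_t)$ for all $t$.
\end{lemma}

\begin{proof}
Choose a set $J$ of coordinates, and values on $J$, to maximize
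$\kappa^{|J|}|\C'|$, where $\C'$ is the set of words of $\C$ with those values.
Comparison with $J=\varnothing$ gives $|\C'|\ge2$. By maximality, prescribing
$j$ further coordinates leaves at most a fraction $\kappa^{-j}$ of $\C'$.

Let $w_t(x,\tilde x)=1$ if $x=\tilde x$, and
$w_t(x,\tilde x)=q\,1\{y_t(x)=y_t(\tilde x)\}$ otherwise. Put
\[
\Xi=\frac1{|\C'|^2}\sum_{\bx\ne\tilde\bx\in\C'}\ \prod_{t\notin J}
w_t(x_t,\tilde x_t).
\]
The required pair exists if $\Xi>0$. Each $w_t$ has mean 1, so
$\E\,\Xi=1-1/|\C'|\ge1/2$.

Collisions on two different two-element sets are independent events. Hence
\[
\E\,w_t(x,\tilde x)w_t(x',\tilde x')\le
1+q\,1\{(x',\tilde x')=(x,\tilde x)\}+q\,1\{(x',\tilde x')=(\tilde x,x)\}.
\]
Multiply over $t\notin J$, expand, and average over independent uniform
$\bx',\tilde\bx'\in\C'$. A term with $j$ indicators prescribes $j$ coordinates
of both words, so its average is at most $(q/\kappa^2)^j$. Thus
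$\E\,\Xi^2\le(1+2q/\kappa^2)^n$. The claim follows from
$\Pr\{\Xi>0\}\ge(\E\,\Xi)^2/\E\,\Xi^2$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $0\le\lambda<1$ there are $W$, $P$ and $R_X<R_Y$ for which
Theorem~\ref{thm:main}, with ML decoding, becomes false if the condition
$G_X(V|XY)\le\lambda m$ is added to $\V_X$. For all small $\delta$ and large
$n$, no codebooks of the stated sizes and no decoder attain the resulting
bound.
\end{theorem}

\begin{proof}
Choose $\sigma$ with $1/2<\sigma<1/(1+\lambda)$, and put
$c=1-(1+\lambda)\sigma$ and $\tau=c^2/64$. Take a prime $q$ so large that
\[
q^\sigma\ge2,\qquad 1+8q^{1-2\sigma}\le2^\tau,\qquad
1+\log\log(eq)\le\tfrac c2\log q .
\]
Let $\X=\F_q$, and let $\Y$ be the set of all maps from $\F_q$ to itself. The
output is $(Y,Z')$, where $Z'$ is an erasure with probability $2^{-L}$ and
equals $Y(X)$ otherwise. Let $U$ be constant and the inputs uniform. Set
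\[
R_X=\sigma\log q=m,\qquad R_Y=\log|\Y|-\tau .
\]

We first bound the modified exponent from below. As in
Theorem~\ref{thm:gap}(a), $E_Y=E_{XY}=\infty$. For $\beta=X$, the added
condition says that $H_V(\tX|XY)\ge c\log q$. Let $s(y)$ be the size of the
largest fibre of $y$. Since $Y$ is uniform under $V$,
\[
2^{\E s(Y)}\le\E\,2^{s(Y)}\le q(1+1/q)^q\le eq .
\]
With $\pi=V\{Y(X)\ne Y(\tX)\}$, it follows that
\[
H_V(\tX|XY)\le1+\pi\log q+\E\log s(Y)\le(\pi+c/2)\log q .
\]
So $\pi\ge c/2$. Since $\E_Vd=\pi L$, inequality~\eqref{eq:bh} shows that the
modified exponent is at least $cL/2-R_X$.

Now take any codebooks with $|\C_i|\ge2^{n(R_i-\delta)}$, where
$\delta\le\tau$. Let $\nu$ be the uniform measure on $\Y^n$, so that
$\nu(\C_Y)\ge2^{-2n\tau}$. Let $\mathcal A\subseteq\Y^n$ be the set of
sequences of maps under which two distinct words of $\C_X$ collide in every
coordinate. Lemma~\ref{lem:birthday} with $\kappa=q^\sigma/2$ gives
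$\nu(\mathcal A)\ge2^{-2n\tau}$ for large $n$.

Marton's inequality~\cite{Marton} states that, for a product measure $\nu$ on
$n$ coordinates, the Hamming distance between two sets
$\mathcal A,\mathcal A'$ is at most
\[
\sqrt{\tfrac n2\ln\tfrac1{\nu(\mathcal A)}}
+\sqrt{\tfrac n2\ln\tfrac1{\nu(\mathcal A')}} .
\]
The distance between $\mathcal A$ and $\C_Y$ is therefore at most
$2n\sqrt\tau=cn/4$. So there are $\by\in\C_Y$ and distinct
$\bx,\tilde\bx\in\C_X$ with $y_t(x_t)\ne y_t(\tilde x_t)$ in at most $cn/4$
positions. For any decoder, the error probabilities of $(\bx,\by)$ and
$(\tilde\bx,\by)$ sum to at least
\[
\sum_{\bz}\min\{W^n(\bz|\bx,\by),W^n(\bz|\tilde\bx,\by)\}\ge2^{-Lcn/4}.
\]
Consequently $e(\C,W)\ge2^{-n(cL/4+\log(|\X||\Y|))}$. This contradicts the
modified bound once $cL/4>R_X+\log(|\X||\Y|)+1$.
\end{proof}

Since $G_X(V|XY)\le F_X(V)$, the same example shows that $m$ cannot be replaced
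by $\lambda m$ in~\eqref{eq:C1}. Thus full expurgation, which is always
available to a single sender, depends on the channel when there are two.
Translation symmetry in one input is sufficient for it, and some channels do
not admit it. We do not know a characterization of the channels that do, and we
do not claim that $\Ej$ is the reliability function or that it is a strict
improvement on every channel.

\end{document}
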